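# A Centering Proof of the Convergence Theorem for Dynamic Feature Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic feature partitioning (DFP), due to Gutierrez and Guhaniyogi (2020), is an online sampler for high dimensional Bayesian regression. Its main theorem bounds the distance between a product of transition kernels and a moving stationary distribution, and a corollary gives convergence to the full posterior. The theorem is justified by reference to a coupling construction. This article replaces that construction by a one-line identity and the triangle inequality. The printed bound needs a correction: with total variation taken to be the $L^1$ norm, it is true for large times exactly when its parameter $\epsilon$ exceeds $1/2$. We prove it throughout that range, prove a bound with the optimal geometric rate for every $\epsilon$, and obtain the corollary with no change of hypotheses. The same device, combined with Jensen's inequality, also shortens the ergodicity proofs for the Bayesian Lasso and Spike and Lasso kernels and strengthens their conclusion to uniform ergodicity.

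**Key Words:** Bayesian Lasso; Gibbs Sampler; Streaming Data; Total Variation; Uniform Ergodicity.

## 1 Introduction

When observations from the regression model $y=\boldsymbol x'\boldsymbol\beta+\text{noise}$ arrive in shards, the posterior changes with every shard, and running a Markov chain to equilibrium each time is expensive. Sequential samplers instead carry the current draw forward and apply a limited number of transitions aimed at the new target (Yang and Dunson, 2013; Guhaniyogi et al., 2018). DFP also splits the parameters into blocks and updates the blocks in parallel, each conditionally on point estimates of the others.

The theoretical question is whether such a chain keeps up with its target. Gutierrez and Guhaniyogi (2020), henceforth GG, address it in Theorem 0.2 and Corollary 0.3 of their supplement. For the proof of the theorem they refer to Theorem 3.6 of Yang and Dunson (2013), which couples two time-inhomogeneous chains.

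Our proof uses the fact that a difference of probability measures has total mass zero. When a kernel acts on such a difference, we may subtract the stationary distribution from every row of the kernel without changing the result. The hypothesis of the theorem says precisely that these centered rows are small.

Section 2 fixes notation and recalls the statement of GG. Section 3 gives the proof and compares it with earlier arguments. Section 4 shows that the printed bound is false for the values of $\epsilon$ that we exclude. Section 5 verifies the ergodicity conditions for two priors, and Section 6 concludes. The main proof does not depend on Sections 4 and 5.

## 2 Notation and Framework

For a finite signed measure $\nu$ on $\mathbb R^q$, let $\|\nu\|=|\nu|(\mathbb R^q)$ be its total variation norm. We use one symbol for a distribution and its density, so that
$$\|f-g\|=\int|f-g|,\qquad d_H(f,g)^2=\int(\sqrt f-\sqrt g)^2 .$$
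GG do not fix normalizations when stating their theorem. Other normalizations of total variation are treated in Remark 4.2.

For a bounded signed kernel $K$, write $\nu K=\int K(\boldsymbol\Theta,\cdot)\,\nu(d\boldsymbol\Theta)$. Integrating a test function bounded by one gives the triangle inequality
$$\|\nu K\|\le\int\|K(\boldsymbol\Theta,\cdot)\|\,|\nu|(d\boldsymbol\Theta).\tag{1}$$

### 2.1 The DFP Transition Kernel

Let $f_t$ be the posterior at time $t$ of $\boldsymbol\Theta=(\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_k)\in\mathbb R^q$. The kernel $T_t$ performs, independently in each block $l$, one Gibbs sweep for $f_t(\boldsymbol\Theta_l\mid\widehat{\boldsymbol\Theta}^{(t-1)}_{-l})$. Here $\widehat{\boldsymbol\Theta}^{(t-1)}_{-l}$ is the point estimate of the other blocks. Put
$$\pi_t(\boldsymbol\Theta)=\prod_{l=1}^k f_t(\boldsymbol\Theta_l\mid\widehat{\boldsymbol\Theta}^{(t-1)}_{-l}).$$
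Each update redraws some coordinates from their conditional distribution under $\pi_t$, so $\pi_tT_t=\pi_t$. This is the only property of DFP used in Section 3.

Given an initial distribution $\pi_0$ and $S$ sweeps per shard, set
$$\mu_0=\pi_0,\qquad \mu_t=\mu_{t-1}T_t^S .$$
GG denote $\mu_t$ by $T_t^S\cdots T_1^S$. Like theirs, our statements concern this product of kernels for a given sequence of data and point estimates.

### 2.2 The Statement of Gutierrez and Guhaniyogi

Let $\epsilon\in(0,1)$, $C>0$ and $V:\mathbb R^q\to[1,\infty)$, and put $\rho_t=2\sqrt C\,d_H(\pi_t,\pi_{t-1})$. Theorem 0.2 of GG assumes that, for all large $t$,

(i) $E_{\pi_t}(V^2)\le C$;

(ii) $\|T_t^S(\boldsymbol\Theta,\cdot)-\pi_t\|\le V(\boldsymbol\Theta)\alpha_t^S<1-\epsilon$ for all $\boldsymbol\Theta$, with some $\alpha_t\in(0,1)$.

It asserts that
$$\|\mu_t-\pi_t\|\le\sum_{s=1}^t\epsilon^{\,t+1-s}\rho_s.\tag{2}$$
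Corollary 0.3 of GG asserts that $\|\mu_t-f_t\|\to0$ if, in addition,

(iii) $\rho_t\to0$;

(iv) $\|\pi_t-f_t\|\to0$.

As $\epsilon$ decreases, (ii) becomes weaker while (2) becomes stronger, which suggests that $\epsilon$ and $1-\epsilon$ have been interchanged in one place. We treat both the corrected inequality and the literal one.

## 3 Convergence of the DFP Sampler

### 3.1 Main Convergence Results

**Theorem 3.1.** *Let $\epsilon\in(0,1)$, and suppose that (i) and (ii) hold for all $t>t_0$, where $t_0\ge0$. Then, for all $t\ge t_0$,*
$$\|\mu_t-\pi_t\|\le(1-\epsilon)^{t-t_0}\sum_{s=1}^{t_0}\rho_s+\sum_{s=t_0+1}^t(1-\epsilon)^{t+1-s}\rho_s.\tag{3}$$

For $t_0=0$, this is (2) with $1-\epsilon$ in place of $\epsilon$.

**Proof.** Since $\pi_t$ is stationary and $\mu_{t-1}-\pi_t$ has total mass zero,
$$\mu_t-\pi_t=(\mu_{t-1}-\pi_t)T_t^S=\int\big\{T_t^S(\boldsymbol\Theta,\cdot)-\pi_t\big\}\,(\mu_{t-1}-\pi_t)(d\boldsymbol\Theta).\tag{4}$$
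As $V\ge1$ forces $C\ge1$, the Cauchy–Schwarz inequality gives
$$\|\pi_t-\pi_{t-1}\|=\int|\sqrt{\pi_t}-\sqrt{\pi_{t-1}}|\,(\sqrt{\pi_t}+\sqrt{\pi_{t-1}})\le 2d_H(\pi_t,\pi_{t-1})\le\rho_t .$$
Write $e_t=\|\mu_t-\pi_t\|$, so that $\|\mu_{t-1}-\pi_t\|\le e_{t-1}+\rho_t$. Apply (1) to the middle expression of (4) when $t\le t_0$, and to the last expression, using (ii), when $t>t_0$. This gives
$$e_t\le e_{t-1}+\rho_t\quad(t\le t_0),\qquad e_t\le(1-\epsilon)(e_{t-1}+\rho_t)\quad(t>t_0).\tag{5}$$
Iterating from $e_0=0$ yields (3). ∎

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1:*

*(a) If $\epsilon>1/2$, then (2) holds for all large $t$. If $\epsilon\ge1/2$ and $t_0=0$, it holds for every $t$.*

*(b) For every $\epsilon\in(0,1)$, conditions (iii) and (iv) imply $\|\mu_t-f_t\|\to0$.*

**Proof.** (a) Compare (3) with (2) term by term. For $s>t_0$, use $1-\epsilon\le\epsilon$. For $s\le t_0$, the strict inequality $1-\epsilon<\epsilon$ gives $(1-\epsilon)^{t-t_0}\le\epsilon^t\le\epsilon^{t+1-s}$ once $t$ is large.

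(b) The number $L=\limsup_t e_t$ lies in $[0,2]$. By (5) and (iii), $L\le(1-\epsilon)L$, so $L=0$. Hence $\|\mu_t-f_t\|\le e_t+\|\pi_t-f_t\|\to0$. ∎

**Remark 3.3 (unbounded $V$).** Condition (ii) forces $V$ to be bounded, which is why (i) entered only through $C\ge1$. The proof also covers the weighted form of geometric ergodicity, in which $V$ may be unbounded. Put $\|\nu\|_V=\int V\,d|\nu|$. Suppose that (i) holds for $t\ge0$, and that $\|T_t^S(\boldsymbol\Theta,\cdot)-\pi_t\|_V\le aV(\boldsymbol\Theta)$ for all $\boldsymbol\Theta$ and $t\ge1$.

Taking $V$-norms in (4) gives $\|\mu_t-\pi_t\|_V\le a\|\mu_{t-1}-\pi_t\|_V$. By Cauchy–Schwarz,
$$\|\pi_t-\pi_{t-1}\|_V\le d_H(\pi_t,\pi_{t-1})\Big\{2\int V^2(\pi_t+\pi_{t-1})\Big\}^{1/2}\le\rho_t .$$
Therefore $\|\mu_t-\pi_t\|\le\|\mu_t-\pi_t\|_V\le\sum_{s=1}^ta^{t+1-s}\rho_s$.

### 3.2 Comparison with Other Proofs

The argument cited by GG is that of Yang and Dunson (2013). We follow the arXiv version in which the relevant result is numbered 3.6. It constructs a second chain meant to have distribution $\pi_t$, couples it to the sampler at every change of target and at every transition, and estimates the probability that the two differ. It combines the constructions of their Lemmas 3.1 and 3.2, which remain in use (Taylor et al., 2024, Section 3.2).

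Their Lemma 3.1 is the closest antecedent of our proof. It obtains the contraction behind (5) by building a maximal coupling, checking its marginals and conditioning on its failure. Identity (4) replaces all three steps. We do not need their Lemma 3.2, and Remark 4.2 shows that the rate stated there is incorrect.

The shortest other route known to us uses the contraction coefficient of Dobrushin (1956); see Truquet (2016, Section 2) for its application to slowly varying kernels. That route has three steps:

1. Introduce a supremum over pairs of starting points.
2. Prove that it controls $\|\nu K\|$, by splitting $\nu$ into positive and negative parts, normalizing them and integrating over their product.
3. Bound the supremum using (ii).

Since (ii) already compares each row with one fixed measure, centering at that measure avoids both the coefficient and its contraction lemma. The saving here is smaller than the saving over coupling, but it leaves a proof that calls on no result from Markov chain theory.

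We claim no new general inequality. Centered kernels and their weighted norms are classical (Meyn and Tweedie, 2009, Chapter 16), as is the iteration of (5). We also recall a Hellinger bound like that of Remark 3.3 from another version of Yang and Dunson's paper, which we have not been able to compare. The contribution of this section is the reduction of the DFP theorem to (4).

## 4 Sensitivity to the Choice of $\epsilon$

Neither the rate in Theorem 3.1 nor the range in Corollary 3.2(a) can be improved, even for Gibbs kernels.

**Proposition 4.1.** *There are DFP kernels with $q=2$, $k=S=C=1$ and $V\equiv1$ that show the following.*

*(a) For any $\epsilon\in(0,1)$ and $0<b<1-\epsilon$, conditions (i) and (ii) can hold for all $t\ge1$ while $\|\mu_t-\pi_t\|\big/\sum_{s\le t}b^{t+1-s}\rho_s\to\infty$. In particular, (2) can fail for all large $t$ whenever $\epsilon<1/2$.*

*(b) For $\epsilon=1/2$, conditions (i) and (ii) can hold for all $t\ge3$ while (2) fails for all $t\ge3$.*

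**Proof.** Let $U_{i,j}$ be uniform on the unit square centered at $(i,j)$. For $0<r<1$, put
$$\pi^{(r)}=\tfrac r2(U_{1,1}+U_{-1,-1})+\tfrac{1-r}2(U_{0,1}+U_{0,-1}),\qquad D=\tfrac12(U_{1,1}-U_{-1,-1}).$$
Let $z=z(\boldsymbol\Theta)$ equal $1$ if $\theta_2\ge0$ and $-1$ otherwise.

A Gibbs sweep for $\pi^{(r)}$ first places $\theta_1$ near $z$ with probability $r$, and near $0$ otherwise. We use this rule off the support as well. In the first case $\theta_2$ is then drawn near $z$, and in the second its sign is drawn afresh. The kernel is therefore
$$T(\boldsymbol\Theta,\cdot)=rU_{z,z}+\tfrac{1-r}2(U_{0,1}+U_{0,-1})=\pi^{(r)}+r\,z(\boldsymbol\Theta)D.\tag{6}$$
Here $\|D\|=\int z\,dD=1$ and $\int z\,d\pi^{(r)}=0$. Thus $\|T(\boldsymbol\Theta,\cdot)-\pi^{(r)}\|=r$ for every $\boldsymbol\Theta$. If $\int z\,d\mu_{t_0}=1$ and $\pi_t=\pi^{(r_t)}$ for $t>t_0$, induction gives
$$\mu_t-\pi_t=r_{t_0+1}\cdots r_t\,D\qquad(t>t_0).\tag{7}$$

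(a) Take $\pi_0=U_{1,1}$ and $r_t=r\in(b,1-\epsilon)$ for all $t\ge1$. The error is $r^t$. Since $\rho_s=0$ for $s\ge2$, the sum in the statement is $b^t\rho_1$.

(b) Let $w=10^{-6}$, and take
$$\pi_0=U_{3,3},\qquad\pi_1=\pi_2=(1-w)\pi^{(1/2)}+wU_{3,3},\qquad r_t=\tfrac12-w^t\quad(t\ge3).$$
The first two sweeps cannot leave the square centered at $(3,3)$, so $\mu_2=U_{3,3}$. By (7), for $t\ge3$,
$$2^t\|\mu_t-\pi_t\|=4\prod_{s=3}^t(1-2w^s)>3 .$$
For $s\ge3$ we have $\|\pi_s-\pi_{s-1}\|\le4w^{s-2}$. Since $d_H(f,g)^2\le\|f-g\|$, it follows that $\rho_s\le4w^{(s-2)/2}$. Also $\rho_1\le2\sqrt2$ and $\rho_2=0$. Hence $2^t$ times the right side of (2) is
$$\sum_{s=1}^t2^{s-1}\rho_s\le2\sqrt2+\frac{16\sqrt w}{1-2\sqrt w}<3 .$$

In both examples the $\pi_t$, $t\ge1$, are posteriors, as $k=1$ requires. Take the uniform prior on the five squares and binary observations that are all successes. Let the success probability be proportional to $\pi_1$ at time $1$ and to $\pi_t/\pi_{t-1}$ afterwards, with $0/0=0$. ∎

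**Remark 4.2 (other normalizations).** If total variation is defined as $\kappa\|\cdot\|$, the proof of Theorem 3.1 applies unchanged with contraction factor $(1-\epsilon)/\kappa$. Example (a) with $r=0.4$ and $\epsilon=0.01$ refutes (2) for each $\kappa\in\{1/2,1,2\}$.

For $\kappa=2$, the formula written in Lemma 0.6 of GG, condition (ii) is stronger than ours and Corollary 3.2 remains valid.

For $\kappa=1/2$, the proof gives (2) for large $t$ when $\epsilon>2/3$, and convergence when $\epsilon>1/2$. Example (a) with $\epsilon<r<\min\{1,2(1-\epsilon)\}$ refutes (2) for $\epsilon<2/3$. Convergence itself can fail for $\epsilon\le1/2$: with $\pi_0=U_{1,1}$ and $r_t=1-2^{-t}$, conditions (i)–(iv) hold, but the product in (7) has a positive limit.

The same factor of two affects Lemma 3.2 of Yang and Dunson (2013). For the kernel (6) it would give $\|T^n(\boldsymbol\Theta,\cdot)-\pi^{(r)}\|\le(r/2)^n$, whereas this distance equals $r^n$.

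## 5 Illustrations with the Bayesian Lasso and Spike and Lasso Priors

Theorems 0.4 and 0.5 of GG treat geometric ergodicity for these two priors through drift and minorization conditions. Condition (ii) asks for more, namely a bound that is uniform in the starting point. We obtain such a bound without a drift function.

Fix $t$, and write $\sigma,\lambda>0$ for the point estimates of the error scale and the Lasso parameter. For a block $l$ of coefficients, let $\boldsymbol A_l$ be the corresponding diagonal block of $\sum_{s\le t}\boldsymbol X_s'\boldsymbol X_s$, and let
$$\boldsymbol H_l=\sum_{s\le t}\boldsymbol X_{s,l}'\big(\boldsymbol y_s-\boldsymbol X_{s,-l}\widehat{\boldsymbol\beta}^{(t-1)}_{-l}\big).$$
Let $J=\{1,\dots,p\}$ for the Bayesian Lasso. For the Spike and Lasso, let $J$ be the block of coefficients currently estimated to lie in the slab.

In each block contained in $J$, a sweep (GG, Sections 4.1 and 4.3) first draws
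$$\boldsymbol\beta_l\sim N\big((\boldsymbol A_l+\boldsymbol M_l^{-1})^{-1}\boldsymbol H_l,\ \sigma^2(\boldsymbol A_l+\boldsymbol M_l^{-1})^{-1}\big),$$
where $\boldsymbol M_l$ is the diagonal matrix of the current latent variances $\tau_j^2$ in that block. It then draws the $\tau_j^2$ independently from the reciprocal inverse Gaussian densities (Park and Casella, 2008)
$$g(u\mid\beta_j)=\frac{\lambda}{\sqrt{2\pi u}}\exp\Big\{\frac{\lambda|\beta_j|}{\sigma}-\frac{\lambda^2u}{2}-\frac{\beta_j^2}{2\sigma^2u}\Big\},\qquad u>0 .$$
All other parameters are drawn from distributions determined by the data and the point estimates. A sweep thus depends on the current state only through $(\tau_j^2)_{j\in J}$.

**Theorem 5.1.** *Suppose that all eigenvalues of the $\boldsymbol A_l$ are at least $m_t>0$. Put*
$$R_t=\Big(\frac{\max_l\boldsymbol H_l'\boldsymbol H_l}{m_t^2}+\frac{\sigma^2}{m_t}\Big)^{1/2},\qquad\eta_t=e^{-p\lambda R_t/\sigma}.$$
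*Then, for either prior, every $\boldsymbol\Theta$ and every $S$,*
$$\|T_t^S(\boldsymbol\Theta,\cdot)-\pi_t\|\le2(1-\eta_t)^{\lfloor S/2\rfloor}.$$

**Proof.** The matrix $(\boldsymbol A_l+\boldsymbol M_l^{-1})^{-1}$ has operator norm at most $1/m_t$. The new coefficients therefore satisfy $E\beta_j^2\le R_t^2$ for $j\in J$, whatever the current state.

Drop the nonnegative terms $\lambda|\beta_j|/\sigma$ from the exponent and apply Jensen's inequality to the exponential. The joint density of the new $(\tau_j^2)_{j\in J}$ then satisfies
$$E\prod_{j\in J}g(u_j\mid\beta_j)\ge\prod_{j\in J}\frac{\lambda}{\sqrt{2\pi u_j}}\exp\Big\{-\frac{\lambda^2u_j}{2}-\frac{R_t^2}{2\sigma^2u_j}\Big\}\ge\eta_t\prod_{j\in J}g(u_j\mid R_t).$$
The next sweep depends only on these variables. Hence $T_t^2(\boldsymbol\Theta,\cdot)\ge\eta_tQ$ for a probability measure $Q$ that does not depend on $\boldsymbol\Theta$.

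Now center as in (4). For $\nu$ of total mass zero, (1) gives
$$\|\nu T_t^2\|=\Big\|\int\{T_t^2(\boldsymbol\Theta,\cdot)-\eta_tQ\}\,\nu(d\boldsymbol\Theta)\Big\|\le(1-\eta_t)\|\nu\| .$$
Apply this $\lfloor S/2\rfloor$ times, starting from $\nu=\delta_{\boldsymbol\Theta}-\pi_t$. By (1), a remaining sweep cannot increase the norm. ∎

If $\eta_t$ stays bounded away from zero, then for any $\epsilon$ conditions (i) and (ii) hold with $V\equiv1$, $C=1$ and a single $S$. This is so for large $t$ when $\liminf m_t/t>0$, $\boldsymbol H_l=O(t)$, and the estimates $\lambda$ and $1/\sigma$ stay bounded. The resulting $S$ may be exponentially large in $p$.

The pointwise treatment of $g$ follows the minorization step of GG, who credit Pal and Khare (2014); see also Khare and Hobert (2013). The final contraction is Doeblin's classical argument. Choi and Hobert (2013) prove uniform ergodicity for another data augmentation sampler, and Brown and Khare (2026) derive it in general from a uniform moment bound and a local minorization. Here Jensen's inequality passes directly from the moment bound to a global minorization.

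**Remark 5.2 (condition (iv)).** As in Corollary 0.3 of GG, condition (iv) is a hypothesis. We neither use nor reprove the sufficient conditions proposed in their Lemma 0.6. Consistency of the point estimates does not by itself imply (iv), because of a familiar limitation of factorized approximations (see, for example, Margossian and Saul, 2023).

To see this, take two coefficients in separate blocks, known error variance, a flat prior and Gram matrix $t\begin{pmatrix}1&-r\\-r&1\end{pmatrix}$ with $0<r<1$. Then $f_t$ is normal with correlation $r$. Let $B_j$ be the event that $\beta_j$ exceeds its posterior mean. The normal orthant formula gives
$$f_t(B_1\cap B_2)-f_t(B_1)f_t(B_2)=\frac{\arcsin r}{2\pi}.$$
Under the product measure $\pi_t$ this difference is zero. Each of the three probabilities changes by at most $\|\pi_t-f_t\|/2$ when $f_t$ is replaced by $\pi_t$. Hence $\|\pi_t-f_t\|\ge(\arcsin r)/(3\pi)$ for every $t$, whatever the point estimates.

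## 6 Conclusion and Future Work

The convergence theorem for DFP follows from centering the transition kernel at its stationary distribution and taking norms. This proves the printed bound for every $\epsilon$ for which it is true, the corrected bound with its optimal rate for all $\epsilon$, and the convergence corollary as stated.

Two questions lie outside both the original theorem and this article. One is to control the law of the running algorithm when the point estimates are computed from its own earlier draws. The other is to find a useful replacement for (iv) when the blocks remain correlated under the posterior.
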